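# Bi-fans and the Recovery of Sign-Balanced Networks by Pairwise Granger Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which topologies allow a Granger causality graph of large degree to be recovered by thresholding pairwise Granger causality. The setting is a finite-order vector autoregression on an arbitrary directed graph, feedback included. Edge signs are independent and nearly balanced, and the system is uniformly stable, also after any one node is deleted. We show that the spurious part of pairwise Granger causality is controlled by a single motif, the bi-fan: two nodes with two common parents. Suppose that degrees are at most $d$, edges have strength of order $d^{-1/2}$, and there are $\delta nd^3$ bi-fans. Then thresholding misclassifies $O(nd(\delta+1/d))$ pairs, apart from terms for sampling error and for the probability of instability. Conversely, if $d\gg\log n$ and $\delta$ is bounded below, some network on a subgraph defeats every threshold. For such networks on Erdős–Rényi digraphs of density $n^{-1}\log n\ll q\ll1$, with sub-Gaussian noise, almost all edges are recovered from $O(nq\log(1/q))$ samples. No estimator improves on this order. Under a condition on common neighbours, recovery is exact on any set of observed nodes, however many others are hidden.

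***Keywords:*** causality graph, pairwise Granger causality, network motif, vector autoregression, hidden nodes

## 1 Introduction and Review

The Granger causality graph of a multivariate time series is defined by conditioning on all of its components [2]. In large systems this is costly, and it is impossible when most components are not recorded. A common substitute is to compute Geweke's measure [3] for each pair of series and keep the large values. Mediation and confounding then create spurious links [4]. In the worst case, no method based on low-dimensional directed informations can avoid errors [5].

Guarantees for pairwise methods have therefore relied on the graph being close to a tree, as in the work on polytrees [6]. Kinnear and Mazumdar [1] went further with *strongly causal* graphs, which have at most one directed path between any two nodes. They show that acyclic graphs of this kind are recovered from exact pairwise tests, under an assumption excluding cancellation. In their simulations, pairwise testing also does well on random graphs that are not strongly causal. They ask for error guarantees outside their class, and they raise the question of when unobserved components interfere with inference.

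Several results bear on these questions. Novelli et al. [7] expand pairwise transfer entropy in network motifs, and Brinkman et al. [8] study the effect of hidden neurons under different scalings of the weights. A recent preprint [9] studies how the choice of threshold trades true edges against pairs at distance two. The closest rigorous work we know is by Matta, Santos and Sayed [10]. They prove consistency under partial observation for several estimators, including the one-lag covariance. Their graphs are Erdős–Rényi, and their weights are symmetric and nonnegative with absolute row sums below one. When all series are observed, multivariate methods such as the LASSO need a number of samples of order $d\log n$ [11]. Kang and Hajek [12] give lower bounds for signed random networks.

We consider an arbitrary topology with strong coupling. With degree $d$, edges have strength $d^{-1/2}$, as in random neural networks [13]. Absolute row sums are then of order $\sqrt d$, and the indirect routes between two nodes cannot be bounded term by term. We show that when signs are independent and nearly balanced, the net effect of all these routes is controlled by the number of *bi-fans* [14]. Paths, cycles and confounders of any length need no separate hypothesis.

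Our contributions are as follows.

- Theorem 1 bounds the distance between pairwise Granger causality and a direct effect that vanishes off the edges. It makes no assumption on the topology. Theorem 2 gives a uniform version when nodes have few common neighbours.
- Theorem 3 gives finite-sample error bounds for thresholding, with any number of hidden nodes.
- Theorem 4 and Corollary 1 show that, for $d\gg\log n$, vanishing bi-fan density is necessary and sufficient for thresholding to succeed on a graph and all its subgraphs.
- Section 3 treats random graphs, where the number of samples is optimal up to a constant.

The rule we analyse is plain thresholding, not the algorithm of [1], whose output is always strongly causal. Our bounds are informative for large degree, so they do not contain the recovery theorem of [1]. Proofs of the theorems and propositions are in the appendix.

## 2 Graph Topology and the Size of Pairwise Granger Causality

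### 2.1 Formal Setting

Let $z$ be the lag operator, and consider the $n$-dimensional process
$$x(t)=B(z)x(t)+v(t),\qquad B(z)=\sum_{\tau=1}^pB(\tau)z^\tau .$$
The noise $v$ is white, with diagonal covariance $\Sigma$ whose entries lie in $[1/K,K]$. The causality graph $\mathcal G=([n],\mathcal E)$ has an edge $j\to i$ when $i\ne j$ and $B_{ij}\neq0$. Cycles and reciprocal edges are allowed.

**Definition 1 (Signed network).** The diagonal filters $B_{ii}$ are deterministic. For $i\neq j$ we have $B_{ij}=\varepsilon_{ij}b_{ij}$, where $b_{ij}$ is a deterministic filter and $\varepsilon_{ij}=\pm1$. The *energy matrix* is
$$P_{ij}=\sum_\tau b_{ij}(\tau)^2,\qquad P_{ii}=0 .$$
The signs on the edges are independent of each other and of $v$, and satisfy $|\mathbb E\varepsilon_{ij}|\le K\sqrt{P_{ij}}$.

**Definition 2 (Stability).** A system is *$K$-stable* if $\|B(z)\|\le K$ and $\|(I-B(z))^{-1}\|\le K$ for all $|z|\le1$. Let $\Omega$ be the event that the system is $K$-stable, and so is each of the $n$ systems obtained by deleting one node. Put $\pi=1-\mathbb P(\Omega)$.

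Here $\|\cdot\|$ is the operator norm. The constants $c,C>0$ and $r>1$ depend only on $K$ and $p$ unless stated otherwise, and may change from line to line. On $\Omega$ we write $A(z)=(I-B(z))^{-1}$ for the Wold filter and $S=A\Sigma A^*$ for the spectral density.

**Remark 1.** Stability bounds the spectrum above and below, as is usual for high-dimensional autoregressions [11]. If $\Omega$ is nonempty, every row and column sum of $P$ is at most $K^2$. Edges of strength $d^{-1/2}$ therefore force degrees $O(d)$.

Stability also motivates the bound on the bias. On a $d$-regular graph with $b_{ij}=z/\sqrt d$, the quantity $\mathbf 1^{\mathsf T}B(1)\mathbf 1/n$ is $\sqrt d$ times the average sign. A common bias of larger order than $d^{-1/2}$ is thus incompatible with Definition 2.

The next result shows that stability holds on every topology of large degree, at a total gain arbitrarily close to one.

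**Proposition 1.** *Fix $a_\tau,g_\tau\ge0$ with $\sum_\tau(a_\tau+g_\tau)<1$. Suppose that all in- and out-degrees are at most $d$, that $d/\log n\to\infty$, and that the signs are unbiased. Suppose also that $|B_{ii}(\tau)|\le a_\tau$ and $|b_{ij}(\tau)|\le g_\tau/\sqrt d$. Then $\pi=O(n^{-3})$ for some $K$ depending only on $(a_\tau)$ and $(g_\tau)$.*

### 2.2 Pairwise Granger Causality and Direct Effects

For $1\le\ell\le\infty$, let $\xi_i$ be the mean squared error of the best linear prediction of $x_i(t)$ from its own last $\ell$ values. Let $\xi_{ij}$ be the error when the last $\ell$ values of $x_j$ are used as well. The pairwise Granger causality from $j$ to $i$ is
$$F^{(\ell)}_{ij}=\log(\xi_i/\xi_{ij}),\qquad F_{ij}=F_{ij}^{(\infty)} .$$

**Definition 3 (Direct effect).** For $i\ne j$, put
$$\Phi_{ij}=\int|A_{ii}B_{ij}|^2\,\frac{S_{jj}}{S_{ii}},$$
where the integral is the average over the unit circle.

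On $\Omega$, both $\Phi_{ij}$ and the fully conditional Granger causality lie between $cP_{ij}$ and $CP_{ij}$ (Lemma 1). In particular, $\Phi_{ij}=0$ exactly when $j\to i$ is not an edge.

**Theorem 1 (Size of the spurious part).** *For every signed network and every $1\le\ell\le\infty$,*
$$\mathbb E\Big[\mathbf 1_\Omega\sum_{i\ne j}\Big(\sqrt{F^{(\ell)}_{ij}}-\sqrt{\Phi_{ij}}\Big)^4\Big]\le C\Big(\|PP^{\mathsf T}\|_F^2+(\pi+r^{-\ell})\|P\|_F^2\Big).$$

The signal $\sum\Phi_{ij}^2$ is of order $\|P\|_F^2$. For $\ell=\infty$ the relative error is therefore at most a constant times $\|PP^{\mathsf T}\|_F^2/\|P\|_F^2+\pi$. The entry $(PP^{\mathsf T})_{ij}$ involves only the common parents of $i$ and $j$.

### 2.3 Bi-fans

**Definition 4.** A *bi-fan* is an unordered pair $\{k,l\}$ and an unordered pair $\{i,j\}$ such that $k$ and $l$ are both parents of $i$ and of $j$. For a graph with in- and out-degrees at most $d\le n$, the *bi-fan density* is
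$$\delta=\frac{\text{number of bi-fans}}{nd^3}.$$
Let $m$ be the largest number of common neighbours of two distinct nodes, ignoring directions, or $1$ if that number is zero. A signed network on such a graph is *$d$-homogeneous* if $1/(Kd)\le P_{ij}\le K/d$ on every edge.

Let $c_{ij}$ count the common parents of $i$ and $j$. Then $\sum_{i\neq j}c_{ij}(c_{ij}-1)=4\delta nd^3$, while $\sum_{i\ne j}c_{ij}$ and $\sum_ic_{ii}^2$ are each at most $nd^2$. It follows that $\delta\le m/(4d)$, and that in a $d$-homogeneous network
$$\|PP^{\mathsf T}\|_F^2\le C\,\frac nd\Big(\delta+\frac1d\Big),\qquad\|P\|_F^2\le C\,\frac nd .\tag{1}$$
The count of bi-fans plays a role like that of the four-cycle count in quasirandom graphs [15].

**Theorem 2 (Uniform bound).** *In a $d$-homogeneous network, with probability at least $1-\pi-n^{-2}$, for all $i\neq j$ and all $\ell$,*
$$\Big|\sqrt{F^{(\ell)}_{ij}}-\sqrt{\Phi_{ij}}\Big|\le\frac C{\sqrt d}\Big(\sqrt{\frac{m\log^3n}{d}}+r^{-\ell}\Big).$$

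### 2.4 Recovering $\mathcal G$ by Thresholding

Observe the stationary process at times $1-\ell,\dots,T$. Let $\widehat F_{ij}$ be the logarithm of the ratio of the residual sums of squares in the two regressions defining $F^{(\ell)}_{ij}$. It uses only $x_i$ and $x_j$. The estimate is
$$\widehat{\mathcal E}=\{(j,i):\widehat F_{ij}>\theta/d\}.$$

**Theorem 3 (Pairwise recovery).** *Consider a $d$-homogeneous network whose noise variables $v_i(t)$ are independent, with sub-Gaussian norm at most $K$. There is $\theta_0=\theta_0(K,p)>0$ such that, for every $\theta\in(0,\theta_0]$ and every finite $\ell\ge\ell_0(K,p,\theta)$, the following hold. The constants may depend also on $\theta$ and $\ell$.*

*(a) The number of misclassified pairs satisfies*
$$\mathbb E\big[\mathbf 1_\Omega|\widehat{\mathcal E}\,\triangle\,\mathcal E|\big]\le Cnd\Big(\delta+\frac1d+\pi\Big)+Cn^2e^{-cT/d}.$$

*(b) Suppose $m\log^3n\le cd$. For any set $O$ of observed nodes, $\widehat{\mathcal E}$ and $\mathcal E$ agree on $O\times O$ with probability at least $1-\pi-n^{-2}-C|O|^2e^{-cT/d}$.*

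*If $\widehat F$ is replaced by $F$, both statements hold for any white noise and without the terms in $T$.*

In (b), every node outside $O$ may be hidden. The sample size needed is of order $d\log|O|$, whatever the size of the whole system.

**Theorem 4 (Bi-fans obstruct recovery).** *Let $\mathcal G_n$ have degrees at most $d$, with $d/\log n\to\infty$ and $\delta(\mathcal G_n)\ge\delta_0>0$. Then there are $d$-homogeneous networks on subgraphs of $\mathcal G_n$, with $p=2$, unbiased signs and $\pi\to0$, that have the following property. For large $n$, every threshold on $F$ misclassifies at least $c(\delta_0)\,nd$ pairs in expectation, even if it is chosen with knowledge of the network.*

**Corollary 1 (Characterization).** *Let $\mathcal G_n$ have degrees at most $d$, with $d/\log n\to\infty$. The following are equivalent.*

1. *$\delta(\mathcal G_n)\to0$.*
2. *For every sequence of $d$-homogeneous networks on subgraphs of $\mathcal G_n$, with fixed $K,p$ and with $\pi\to0$, some threshold on $F$ misclassifies $o(nd)$ pairs in expectation on $\Omega$.*

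*Proof.* Deleting edges creates no bi-fans, so Theorem 3(a) shows that 1 implies 2. If 1 fails, apply Theorem 4 along a subsequence. ∎

**Remark 2.** The condition is incomparable with strong causality. A complete bipartite graph directed from one side to the other is strongly causal and full of bi-fans. A sparse random digraph can be strongly connected and have $\delta\to0$.

Subgraphs appear in Corollary 1 for a reason. In a disjoint union of complete digraphs, every confounded pair is already an edge, so confounding produces no false link.

## 3 Random Graphs and Sample Complexity

Let each ordered pair be an edge independently with probability $q$, where $q\to0$ and $nq/\log n\to\infty$. Take unbiased signs and sub-Gaussian noise as in Theorem 3. Assume that
$$|B_{ii}(\tau)|\le a_\tau,\qquad|b_{ij}(\tau)|\le\frac{g_\tau}{\sqrt{nq}},\qquad\sum_\tau(a_\tau+g_\tau)<1,$$
with fixed $a_\tau,g_\tau$, and that $nq\,P_{ij}$ is bounded below on the edges.

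**Corollary 2.** *In this model, for suitable constants $\theta$, $\ell$ and $C$, the following hold.*

*(a) If $T\ge Cnq\log(1/q)$, then $|\widehat{\mathcal E}\triangle\mathcal E|/|\mathcal E|=O_{\mathbb P}\big(q+1/(nq)\big)$.*

*(b) If $\log^4n\ll nq\ll n/\log^3n$ and $T\ge Cnq\log n$, then $\widehat{\mathcal E}=\mathcal E$ with probability tending to one.*

*Proof.* Put $d=\lceil(1+\eta)nq\rceil$ for a small fixed $\eta$. With probability tending to one, all degrees are at most $d$, $|\mathcal E|\sim n^2q$, and $m\le C(nq^2+\log n)$. Also $\mathbb E\delta\le q/4$. Condition on the graph, and apply Proposition 1 and Theorem 3. ∎

Access to all series at once cannot reduce the order of the sample size in (a).

**Proposition 2.** *In this model, take $B_{ii}=0$, Gaussian noise with $\Sigma=I$, and $b_{ij}=gz/\sqrt{nq}$ on the edges, where $0<g<1$. There is $c=c(g)>0$ such that, if $T\le c\,nq\log(1/q)$ and $n$ is large, every estimator based on $T$ consecutive values of the whole process has $|\widehat{\mathcal E}\triangle\mathcal E|>|\mathcal E|/2$ with probability at least $1/3$.*

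## 4 Conclusion

In stable networks of large degree with independent, nearly balanced signs, the reliability of thresholded pairwise Granger causality is decided by the density of bi-fans. When that density is small, feedback and long confounding paths cause few errors. When common neighbours are uniformly few, hidden nodes cause none.

Three questions remain. The term $1/d$ in Theorem 3 reflects two-step paths, and it would be useful to know whether a pruning step removes it. Our proof needs independent signs, so it excludes networks in which all edges leaving a node share one sign. Finally, Theorem 4 concerns thresholding, and more elaborate uses of the pairwise values may tolerate bi-fans.

## Appendix A: Overview

The proof of Theorem 1 has three steps. First, deleting a node splits each cross-spectrum into two direct terms and a remainder that is linear in the signs at that node. Second, the fourth moments of the remainder satisfy a quadratic inequality, which we solve. Third, we pass from cross-spectra to prediction errors.

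Deletion identities and equations for squared resolvent entries are standard in the study of random band matrices [16]. Cross-correlating prewhitened series goes back to Haugh [17].

Inequalities between matrices are entrywise. We often use the Schur test: a nonnegative matrix with row and column sums at most $C$ has norm at most $C$. Norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ of functions are taken on the unit circle. We assume that $\Omega$ is nonempty and put
$$M=P+P^{\mathsf T}.$$
Then $M$ has bounded row sums, and $|B_{ij}|^2\le pM_{ij}$ on the circle for $i\ne j$.

## Appendix B: Proofs

### B.1 Preparatory Results

For a fixed node $i$, a tilde denotes the system with $i$ deleted. Let $\Omega_i\supseteq\Omega$ be the event that this system is $K$-stable. This event depends only on the signs of edges not incident to $i$.

**Lemma 1.** *On $\Omega$ the following hold.*

*(i) On the circle, the eigenvalues of $S$ and the numbers $|A_{ii}|$ lie in $[c,C]$. The eigenvalues of $\widetilde S$ lie in $[c,C]$ already on $\Omega_i$.*

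*(ii) $S_{ii}=|\Psi_i|^2$ on the circle, where $\Psi_i(0)>0$. The functions $A$, $\Psi_i$ and $1/\Psi_i$ are analytic and bounded by $C$ on $|z|\le r$.*

*(iii) Both $\Phi_{ij}$ and the fully conditional Granger causality from $j$ to $i$ lie in $[cP_{ij},CP_{ij}]$.*

*Proof.* The bounds on $S$ and $\widetilde S$ follow from Definition 2. By the Schur complement formula, $1/A_{ii}=1-B_{ii}-\sum_{k,l\ne i}B_{ik}\widetilde A_{kl}B_{li}$, which is bounded. This proves (i).

Cauchy's formula gives $\|B(\tau)\|\le K$, so $A$ extends boundedly to a slightly larger disc. Hence $S(z)=A(z)\Sigma A(1/z)^{\mathsf T}$ is analytic and bounded on an annulus. On a thinner annulus, $S_{ii}$ has real part at least $c$. The Fourier coefficients $\lambda_\tau$ of $\log S_{ii}$ therefore decay exponentially, and $\Psi_i=\exp(\lambda_0/2+\sum_{\tau\ge1}\lambda_\tau z^\tau)$ satisfies (ii).

The bounds on $\Phi_{ij}$ follow from (i). Dropping $x_j$ from the full predictor raises the error by the squared distance of $B_{ij}(z)x_j(t)$ from the past of the other components. By (i), this distance squared is comparable to $\|B_{ij}\|_2^2=P_{ij}$. ∎

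The process $e_i=\Psi_i(z)^{-1}x_i$ is white with unit variance, and has the same past as $x_i$. The cross-spectrum of $e_i$ and $e_j$ is $\Gamma_{ij}=S_{ij}/(\Psi_i\overline{\Psi_j})$. Define the remainder $R_{ij}$ by
$$\Gamma_{ij}=D_{ij}+\overline{D'_{ij}}+R_{ij},\qquad D_{ij}=\frac{A_{ii}B_{ij}\Psi_j}{\Psi_i},\qquad D'_{ij}=\frac{\widetilde A_{jj}B_{ji}\Psi_i}{\Psi_j}.\tag{2}$$
Both $D_{ij}$ and $D'_{ij}$ are analytic in the disc and vanish at $0$. Both are bounded by $C\sqrt{M_{ij}}$, and $\|D_{ij}\|_2^2=\Phi_{ij}$.

**Lemma 2 (The remainder).**
$$\mathbb E\Big[\mathbf 1_\Omega\sum_{i\ne j}\|R_{ij}\|_2^4\Big]\le C\big(\|PP^{\mathsf T}\|_F^2+\pi\|P\|_F^2\big).$$

*Proof.* Since $\|R_{ij}\|_2^4\le\int|R_{ij}|^4$, it suffices to prove the bound for $|R_{ij}(z)|^4$ at each fixed $z$ on the circle.

*Step 1: deletion identities.* Work on $\Omega$. Solving the equations of the nodes other than $i$, and substituting in the equation of $i$, gives
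$$x_j=\widetilde x_j+H_jx_i,\qquad H_j=\sum_{l\ne i}\widetilde A_{jl}B_{li},\qquad x_i=A_{ii}\Big(v_i+\sum_{k\ne i}B_{ik}\widetilde x_k\Big).$$
Here $\widetilde x$ is uncorrelated with $v_i$. On $\Omega_i$ define, for $j\neq i$,
$$U_{ij}=\sum_{k\ne i,j}B_{ik}\widetilde S_{kj},\qquad V_{ij}=\sum_{l\ne i,j}\widetilde A_{jl}B_{li},\qquad Z_{ij}=|U_{ij}|^2+|V_{ij}|^2,$$
and put $Z_{ii}=0$. Then on $\Omega$,
$$A_{ji}=A_{ii}H_j,\qquad H_j=\widetilde A_{jj}B_{ji}+V_{ij},\qquad S_{ij}=A_{ii}(B_{ij}\widetilde S_{jj}+U_{ij})+S_{ii}\overline{H_j}.\tag{3}$$
From $\widetilde x_j=x_j-H_jx_i$ we also obtain, for $j,k\ne i$,
$$\widetilde A_{jk}=A_{jk}-H_jA_{ik},\qquad\widetilde S_{kj}=S_{kj}-H_kS_{ij}-S_{ki}\overline{H_j}+H_kS_{ii}\overline{H_j}.\tag{4}$$

Let $Q_{ij}=|A_{ij}|^2+|A_{ji}|^2+|S_{ij}|^2$ for $i\ne j$, and $Q_{ii}=0$. The matrix $Q$ is symmetric. Its row sums are bounded because $\|A\|$ and $\|S\|$ are. Since $|A_{ii}|\in[c,C]$, equation (3) gives $|H_j|^2\le CQ_{ij}$ and
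$$Q\le C(M+Z+Z^{\mathsf T}),\qquad Z\le C(M+Q).\tag{5}$$
In particular, $\|Z\|\le C$. By (4), $|\widetilde S_{jj}-S_{jj}|\le CQ_{ij}$. Comparing (2) with (3),
$$R_{ij}=\frac{A_{ii}B_{ij}(\widetilde S_{jj}-S_{jj})+A_{ii}U_{ij}+S_{ii}\overline{V_{ij}}}{\Psi_i\overline{\Psi_j}},\qquad|R_{ij}|^2\le C(Z_{ij}+M_{ij}Q_{ij}).\tag{6}$$

*Step 2: the signs at node $i$.* On $\Omega_i$ put
$$Y_{ij}=\sum_{k\ne i,j}M_{ik}\big(|\widetilde S_{kj}|^2+|\widetilde A_{jk}|^2\big),\qquad j\neq i.$$
Condition on the signs of the edges not incident to $i$. Then $U_{ij}$ and $V_{ij}$ are linear in the remaining signs. By the bound on the bias and Cauchy–Schwarz, the conditional mean of $U_{ij}$ has modulus at most $C\sum_{k\ne i,j}M_{ik}|\widetilde S_{kj}|\le C\sqrt{Y_{ij}}$. The same bound holds for $V_{ij}$. Hoeffding's inequality now gives, conditionally and on $\Omega_i$,
$$\mathbb P(Z_{ij}>uY_{ij})\le Ce^{-cu},\qquad\mathbb EZ_{ij}^2\le CY_{ij}^2.\tag{7}$$

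We need two bounds on $Y$. On $\Omega_i$, the Schur test gives $\sum_jY_{ij}^2\le C\sum_kM_{ik}^2$. On $\Omega$, equation (4) bounds the bracket in $Y_{ij}$ by $C(Q_{kj}+Q_{ki}Q_{ij})$, so
$$Y_{ij}\le C\big((MQ)_{ij}+(MQ)_{ii}Q_{ij}\big).\tag{8}$$
As $\sum_jQ_{ij}^2\le C$, this yields $\sum_{i\neq j}Y_{ij}^2\le C\|MQ\|_F^2$ on $\Omega$.

Put $\chi=\mathbb E[\mathbf 1_\Omega\|Z\|_F^2]$, which is finite. In row $i$, enlarge $\Omega$ to $\Omega_i$ and apply (7). Then split $\Omega_i$ into $\Omega$ and a set of probability at most $\pi$. The two bounds on $Y$ give
$$\chi\le C\,\mathbb E\big[\mathbf 1_\Omega\|MQ\|_F^2\big]+C\pi\|P\|_F^2.\tag{9}$$

*Step 3: closing the inequality.* Let $\mu=\|M^2\|_F$. This is the square of the Schatten $4$-norm of $M$, so the triangle inequality for that norm gives $\mu\le4\|PP^{\mathsf T}\|_F$. Put $Z'=Z+Z^{\mathsf T}$. On $\Omega$,
$$\|MZ'\|_F^2=\operatorname{tr}(M^2Z'^2)\le\mu\,\|Z'\|\,\|Z'\|_F\le C\mu\|Z\|_F .$$
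All entries are nonnegative, so (5) gives $\|MQ\|_F\le C(\mu+\|MZ'\|_F)$. Therefore
$$\mathbb E\big[\mathbf 1_\Omega\|MQ\|_F^2\big]\le C(\mu^2+\mu\sqrt\chi).\tag{10}$$
Together, (9) and (10) give $\chi\le C(\mu^2+\mu\sqrt\chi+\pi\|P\|_F^2)$. Hence $\chi$ and the left side of (10) are both at most $C(\mu^2+\pi\|P\|_F^2)$. Finally, $\sum_j(M_{ij}Q_{ij})^2\le(MQ)_{ii}^2$, so (6) completes the proof. ∎

**Lemma 3 (From spectra to prediction).** *On $\Omega$, for all $i\ne j$ and $1\le\ell\le\infty$,*
$$\Big|\sqrt{F_{ij}^{(\ell)}}-\sqrt{\Phi_{ij}}\Big|\le C\Big(\|R_{ij}\|_2+M_{ij}+r^{-\ell}\sqrt{M_{ij}}\Big).$$

*Proof.* We drop the subscripts $ij$. Let $\mathcal H_i$ and $\mathcal H_j$ be the closed spans of the last $\ell$ values of $x_i$ and of $x_j$. Let $y$ be the residual of $x_i(t)$ on $\mathcal H_i$, scaled to unit variance.

*The residual is nearly $e_i(t)$.* The infinite-order residual filter is $a=\Psi_i(0)/\Psi_i$, whose coefficients decay exponentially. Let $a_\ell$ be the residual filter of order $\ell$. For any causal filter $a'$ with $a'(0)=1$, orthogonality gives
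$$\|a'\Psi_i\|_2^2=\|a\Psi_i\|_2^2+\|(a'-a)\Psi_i\|_2^2.$$
Comparing $a_\ell$ with the truncation of $a$ shows that $\|a_\ell-a\|_2\le Cr^{-\ell}$. Cauchy–Schwarz on the first $\ell$ coefficients then gives $\|a_\ell-a\|_\infty\le C\sqrt\ell\,r^{-\ell}$. After decreasing $r$, we have $y=w(z)e_i(t)$ with $\|w-1\|_\infty\le Cr^{-\ell}$.

*Projection on $\mathcal H_j$ alone.* Let $\nu$ be the norm of the projection of $y$ on $\mathcal H_j$. The elements of $\mathcal H_j$ are $f(z)e_j(t)$, where $f$ ranges over the closed span $\mathcal M$ of $z\Psi_j,\dots,z^\ell\Psi_j$. Thus $\nu$ is the norm of the projection of $w\Gamma$ on $\mathcal M$. In particular, $\nu\le C\|\Gamma\|_2$ and $\nu\le\|\Gamma\|_\infty$.

The anticausal term $\overline{D'}$ in (2) is orthogonal to $\mathcal M$. The function $D/\Psi_j=A_{ii}B_{ij}/\Psi_i$ vanishes at $0$ and is bounded by $C\sqrt M$ on $|z|\le r$. Truncating its power series shows that $D$ is within $Cr^{-\ell}\sqrt M$ of $\mathcal M$. Hence
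$$|\nu-\sqrt\Phi|\le C\big(\|R\|_2+r^{-\ell}\sqrt M\big).\tag{11}$$

*Projection on both pasts.* Let $\rho$ be the norm of the projection of $y$ on $\mathcal H_i+\mathcal H_j$, so that $F^{(\ell)}=-\log(1-\rho^2)$. Since $y\perp\mathcal H_i$,
$$\rho=\sup_{0\ne h\in\mathcal H_j}\frac{\langle y,h\rangle}{\|h-\operatorname{proj}_{\mathcal H_i}h\|}.$$
The correlation between elements of $\mathcal H_i$ and $\mathcal H_j$ is at most $\|\Gamma\|_\infty$. Therefore $\nu\le\rho\le\nu(1-\|\Gamma\|_\infty^2)^{-1/2}$. By Lemma 1(i), both $\|\Gamma\|_\infty$ and $\rho$ are at most $1-c$. It follows that
$$\big|\sqrt{F^{(\ell)}}-\nu\big|\le C\nu\|\Gamma\|_\infty^2.$$

By Lemma 1(ii), $\Gamma$ is $C$-Lipschitz on the circle, so $\|\Gamma\|_\infty^3\le C\|\Gamma\|_2^2$. The last error is thus at most $C\|\Gamma\|_2^2\le C(M+\|R\|_2^2)$. Since $\|R\|_2\le C$, combining this with (11) proves the lemma. ∎

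### B.2 The Main Theorems

**Proof of Theorem 1.** We have
$$\sum_{i,j}M_{ij}^4\le\sum_i(M^2)_{ii}^2\le\|M^2\|_F^2\le16\|PP^{\mathsf T}\|_F^2 .$$
Together with Lemma 2, this gives
$$\mathbb E\Big[\mathbf 1_\Omega\sum_{i\ne j}(\|R_{ij}\|_2+M_{ij})^4\Big]\le C\big(\|PP^{\mathsf T}\|_F^2+\pi\|P\|_F^2\big).\tag{12}$$
Now take fourth powers in Lemma 3 and sum over $i\ne j$. ∎

**Proof of Theorem 2.** Put $L=\log n$ and $\kappa=m/d^2$, and let $J$ be the all-ones matrix. We may assume $d\ge C_0L$ for a large constant $C_0$. Otherwise the claim follows from the boundedness of $F^{(\ell)}$ and $\Phi$ on $\Omega$.

Fix $z$ on the circle. By (7) and a union bound, $Z_{ij}\le CLY_{ij}$ for all $i\ne j$, except on a part of $\Omega$ of probability at most $n^{-4}$. Work on the rest of $\Omega$.

Since $M\le(C/d)J$ and $Q$ has bounded column sums, $MQ\le(C/d)J$. Thus (8) gives
$$Z\le CL\,(MQ+Q/d).\tag{13}$$
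Insert this in (5), and absorb the term $CLQ/d$ into the left side:
$$Q\le CM+CL(MQ+QM).\tag{14}$$
In particular, $Q\le(CL/d)J$.

By the definition of $m$, we have $M^2\le C\kappa J+(C/d)I$. So if $X$ is nonnegative with bounded row and column sums, both $M^2X$ and $XM^2$ are at most $C\kappa J+CX/d$. We apply (14) twice, using $d^{-2}\le\kappa$:
$$MQM\le CM^3+CL(M^2QM+MQM^2)\le CL\kappa J,$$
$$MQ\le CM^2+CL(M^2Q+MQM)\le CL^2\kappa J+(C/d)I .$$
By (13) and (6), $|R_{ij}(z)|^2\le CL^3\kappa$ for all $i\ne j$.

By Fubini and Markov, outside an event of probability $\pi+n^{-2}$ this bound fails only on a set of $z$ of measure at most $n^{-2}$. On that set $|R_{ij}|\le C$. Since $n^{-2}\le\kappa$, we get $\|R_{ij}\|_2^2\le CL^3\kappa$. Lemma 3 finishes the proof. ∎

**Proof of Theorem 3.** Fix signs in $\Omega$. We first show that
$$\mathbb P\Big(\Big|\sqrt{\widehat F_{ij}}-\sqrt{F^{(\ell)}_{ij}}\Big|>u\Big)\le Ce^{-cTu^2},\qquad0<u\le1.\tag{15}$$

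The quantities $\widehat F_{ij}$ and $F_{ij}^{(\ell)}$ are the same function of a second-moment matrix of size $2\ell+1$, evaluated at the sample matrix and at its expectation. The expectation has eigenvalues in $[c,C]$. In a fixed neighbourhood of it, the function equals $-\log(1-\|\gamma\|^2)$. Here $\gamma$ is the whitened vector of partial correlations, which depends smoothly on the matrix and has norm at most $1-c$. The square root of the function is therefore Lipschitz there.

Each entry of the sample matrix is a quadratic form in the noise, with operator norm at most $C/T$ and rank at most $T$. The Hanson–Wright inequality [18] states that such a form deviates from its mean by more than $u\le1$ with probability at most $2e^{-cTu^2}$. This proves (15).

By Lemma 1(iii), we can choose $\theta_0\le1$ so that $\Phi_{ij}\ge4\theta_0/d$ on every edge. Put $u=\frac13\sqrt{\theta/d}$. A misclassified pair then has $|\sqrt{\widehat F_{ij}}-\sqrt{\Phi_{ij}}|\ge3u$. Choose $\ell_0$ so that the term $Cr^{-\ell}\sqrt{M_{ij}}$ in Lemma 3 is less than $u$. A misclassified pair must now have either a sampling error greater than $u$, or
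$$C(\|R_{ij}\|_2+M_{ij})\ge u.\tag{16}$$

By (15), the first alternative has probability at most $Ce^{-cT/d}$ for each pair. By Markov's inequality, (12) and (1), the expected number of pairs satisfying (16) on $\Omega$ is at most $Cd^2\cdot(n/d)(\delta+1/d+\pi)$. This proves (a).

If $m\log^3n\le cd$, the bound on $\|R_{ij}\|_2$ in the proof of Theorem 2 excludes (16) for all pairs, with probability at least $1-\pi-n^{-2}$. A union bound over $O\times O$ gives (b). When $F$ replaces $\widehat F$, the first alternative does not arise. ∎

### B.3 Lower Bounds

**Proof of Theorem 4.** Assign the nodes independently and uniformly to classes $\mathcal V_0,\mathcal V_1,\mathcal V_2$. Keep only the edges from $\mathcal V_0$ to $\mathcal V_1\cup\mathcal V_2$. For $j\in\mathcal V_1$ and $i\in\mathcal V_2$, let $c_{ij}$ count the common parents in this subgraph.

A given bi-fan has both parents in $\mathcal V_0$ and one child in each other class with probability $2/81$. Hence some assignment has $\sum c_{ij}^2\ge\delta_0nd^3/21$. Fix it.

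We have $c_{ij}\le d$ and $\sum c_{ij}\le nd^2$. The pairs with $c_{ij}<\delta_0d/42$ contribute at most half of the lower bound on $\sum c_{ij}^2$. So at least $\delta_0nd/42$ pairs have $c_{ij}\ge\delta_0d/42$. Also $\sum c_{ij}$ is at most $d$ times the number of edges kept, so at least $\delta_0nd/21$ edges are kept.

Take $\Sigma=I$, no diagonal filters, and unbiased signs. Give each edge into $\mathcal V_s$ the filter $z^s/(3\sqrt d)$, for $s=1,2$. Proposition 1 gives $\pi=O(n^{-3})$. Each component is white, with variance between $1$ and $2$. On every edge,
$$F\le\log\big(1+1/(9d)\big)\le1/(9d).$$

For $j\in\mathcal V_1$ and $i\in\mathcal V_2$, which are never adjacent, the covariance of $x_i(t)$ and $x_j(t-1)$ is $s_{ij}/(9d)$. Here $s_{ij}=\sum_k\varepsilon_{ik}\varepsilon_{jk}$ is a sum of $c_{ij}$ independent unbiased signs. Thus $F_{ij}\ge s_{ij}^2/(324d^2)$, which exceeds the value on every edge once $|s_{ij}|>6\sqrt d$. When $c_{ij}\ge\delta_0d/42$, the central limit theorem bounds the probability of this event below by a positive constant depending on $\delta_0$.

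Fix $\lceil\delta_0nd/42\rceil$ such pairs. Any threshold either misses every edge or accepts all of these pairs for which $|s_{ij}|>6\sqrt d$. In both cases the number of errors is at least the number of these pairs with $|s_{ij}|>6\sqrt d$. Its expectation is at least $c(\delta_0)nd$. Restricting to $\Omega$ costs at most $\pi n^2=o(1)$. ∎

**Proof of Proposition 2.** Put $N=n(n-1)q$. Condition on the event that the system is $K$-stable and $N/2\le|\mathcal E|\le2N$. By Proposition 1, this event has probability tending to one.

The covariance matrix of the data then has eigenvalues in $[c,C]$. So the Kullback–Leibler divergence of their law from standard white noise is at most $CnT$.

If a fixed set $\mathcal E_0$ satisfies $|\mathcal E_0\triangle\mathcal E|\le|\mathcal E|/2$, then $|\mathcal E_0|\le3N$ and $|\mathcal E_0\cap\mathcal E|\ge N/4$. By the binomial tail bound, this has conditional probability at most $p_*=2(12eq)^{N/4}$.

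Compare the joint law of the network and the data with the law under which the data are independent white noise. The data processing inequality bounds the conditional probability of success by
$$\frac{CnT+\log2}{\log(1/p_*)}.$$
This is at most $1/2$ when $T\le c\,nq\log(1/q)$ and $n$ is large. ∎

### B.4 Stability

**Proof of Proposition 1.** We adapt the moment comparison of Bandeira and van Handel [19].

Fix $s\ge1$. Let $W=N_1\cdots N_s$, where each factor is supported on the edges and has entries $\varepsilon_{ij}$ times deterministic numbers of modulus at most $d^{-1/2}$. We claim that
$$\mathbb P\big(\|W\|>2(s+1)\big)=O(n^{-4}).\tag{17}$$

Put $k=\lceil5\log n\rceil$, and expand $\mathbb E\operatorname{tr}(WW^{\mathsf T})^k$ over closed walks with $2ks$ steps. Only walks using every directed edge an even number of times contribute, each by at most $d^{-ks}$. Group the walks by shape, that is, up to relabelling of the nodes.

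A shape with $b$ distinct nodes has at most $nd^{b-1}$ realizations in $\mathcal G$. It has at least $d^b$ realizations in the complete digraph on $n'=d+2ks$ nodes. Let $X$ be an $n'\times n'$ matrix of independent standard Gaussian entries. In the corresponding expansion for $X^s$, all terms are nonnegative and the even ones are at least $1$. Therefore
$$\mathbb E\|W\|^{2k}\le\frac{nn'}{d}\Big(\frac{n'}{d}\Big)^{ks}\,\mathbb Ef^{2k},\qquad f=\big\|(X/\sqrt{n'})^s\big\| .$$

Bai and Yin [20] prove that $\limsup f\le s+1$ almost surely as $n'\to\infty$. The set $\{\|X\|\le3\sqrt{n'}\}$ has probability at least $1-e^{-cn'}$, and on it $f$ is Lipschitz with constant $O(1/\sqrt{n'})$. Gaussian concentration, applied to a Lipschitz extension, gives $\mathbb P(f>s+1+\eta)\le Ce^{-cn'}$ for each fixed $\eta>0$.

Also $\mathbb Ef^{4k}\le C^k$ and $k=o(n')$. By Cauchy–Schwarz, $(\mathbb Ef^{2k})^{1/2k}\le s+1+o(1)$. Since $n'/d\to1$, Markov's inequality proves (17).

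Now let $\mathbf B$ be the block companion matrix of the system. Let $\mathbf b(y)$ be the $p\times p$ companion matrix of the scalars $a_\tau+yg_\tau$. Choose $y>1$ with $\sum_\tau(a_\tau+yg_\tau)<1$. Then $\mathbf b(y)$ has spectral radius less than one, and $2(s+1)\le Cy^s$ for all $s\ge0$.

Each block of $\mathbf B^h$ is a sum of words in the diagonal and off-diagonal parts of the $B(\tau)$. Divide each factor by its bound $a_\tau$ or $g_\tau$, and absorb the diagonal factors into their neighbours. Then (17) applies to every word with $s\ge1$ off-diagonal factors, and the other words are contractions. So for fixed $h$, with probability $1-O(n^{-4})$, the norm of each block of $\mathbf B^h$ is at most $C$ times the corresponding entry of $\mathbf b(y)^h$. The constant $C$ does not depend on $h$.

Choose $h$ so large that this gives $\|\mathbf B^h\|\le1/2$. Since $\|\mathbf B\|\le C$ by the case $h=1$, the resolvent $(I-z\mathbf B)^{-1}$ is uniformly bounded on $|z|\le1$. Its top left block is $A(z)$. The case $h=1$ also bounds $\|B(z)\|$. The same argument applies to each deleted system, and a union bound gives $\pi=O(n^{-3})$. ∎
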